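# Distributed Overparameterized Least Squares without a Common Seed: Tight Dimension Dependence at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. [2022] showed that $K$ agents holding $N$ well-conditioned samples can fit a linear model with $D\gg N$ parameters to loss $\epsilon$, while each agent sends $O(N\log D\log(1/\epsilon))$ bits. Their algorithm uses a random seed known to all agents, as well as feedback from a server. We determine how much of these two resources can be given up. For well-conditioned real data, fixed $N$ and $\epsilon\le D^{-2}$, the optimal upload per agent is
$$\Theta\big(\max\{1,\,2^{-F}D^{1-\alpha}\}\log(1/\epsilon)\big).$$
Here $F$ is the number of feedback bits per agent, and $1/\alpha$ is the fractional cover number of the groups of agents that share a seed. With private seeds and no feedback, the cost is $\Theta(D^{1-1/K}\log(1/\epsilon))$. At the same accuracy, once $K\ge\log D$, half of the agents in such a protocol must send a constant fraction of the bits needed to upload their raw data. For fixed $N$ and $\epsilon\le D^{-2}$ we also find the exact exponent of $D$ on every decentralized network, for every feasible number of rounds. The lower bounds allow arbitrary messages and outputs of arbitrary norm.

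## 1 Introduction

An overparameterized model has many parameter vectors that fit the training data. Distributed agents can therefore look for one in a low-dimensional subspace and communicate only about that subspace. Song, Tsaknakis, Yau, Wai and Hong [2022] turn this observation into algorithms whose bit complexity depends on the dimension $D$ only through a factor $\log D$.

For this to work on every dataset, the subspace is chosen at random, and all agents must use the same one. Song et al. arrange this by generating their compression matrix from a common seed, which is not charged as communication. Their agents also hear from the server, or from their neighbors, in every iteration.

Either resource can be dropped on its own. With a common seed, the agents can upload sketches of their data once and never listen. With feedback, they can be sent a short seed. It is much less clear what happens when both resources are limited, as in one-shot learning with private or pairwise keys, or in a network that runs for only a few rounds. This leads to our question.

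> **(Q)** How does the cost of fitting an overparameterized linear model grow with $D$ when seeds are shared only within groups of agents, and feedback or rounds are limited?

**Related Works.** Bit lower bounds for distributed optimization go back to Tsitsiklis and Luo [1987]. They were developed for many agents by Vempala et al. [2020], Alistarh and Korhonen [2021] and Ghadiri et al. [2024]. These works do not give bounds that grow with $D$ for a fixed number of well-conditioned equations. The lower bound that Song et al. state for the overparameterized class, $\Omega(KN\log(N/\epsilon))$ for deterministic protocols, does not involve $D$.

Shared randomness is known to matter for simultaneous messages [Newman and Szegedy, 1996]. The closest earlier result is due to Gavinsky, Ito and Wang [2013]. They prove that the Gap-Parity promise function on $K$ strings of length $n$ needs $\Omega(Kn^{1-r/K})$ communication when every $r$ players share a seed, for $2\le r<K$. The same exponent appears as a special case below. Their argument proceeds coordinate by coordinate, and we know of no reduction from it to our problem. An interpolating solution can point in any direction, and every label vector is attainable. Appendix A credits the tools we use instead.

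**Contributions.** Our results are as follows.

**(i)** We prove a lower bound on the upload of every agent, for every pattern of shared seeds and every amount of feedback (Theorem 3.1). Its constants are absolute. It applies when $\epsilon\le D^{-2}$, and more generally whenever some agent sends fewer than about $\epsilon^{-1}/\log^8D$ bits. We prove a corresponding bound for decentralized networks when $\epsilon\le D^{-2}$ (Theorem 3.2).

**(ii)** We give algorithms that match both bounds up to constants when $N$ is fixed and $\epsilon\le D^{-2}$. If every pair of agents shares a seed, we determine the one-shot cost for fixed $N$ at *all* accuracies, up to polylogarithmic factors.

**(iii)** We deduce that a total cost independent of $D$ and polylogarithmic in $1/\epsilon$ is possible if and only if one seed is known to all agents. This holds however many rounds are used.

To our knowledge, these are the first lower bounds polynomial in $D$ for randomized protocols that may return any approximate solution of a fixed number of well-conditioned equations.

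## 2 The System Model

There are $K\ge2$ agents. Agent $k$ holds $A_k\in\mathbb R^{N_k\times D}$ and $b_k\in\mathbb R^{N_k}$, where $N_k\ge1$ and $\sum_kN_k=N$. Stacking these gives $A$ and $b$, and the loss is
$$f(\theta)=\tfrac12\|A\theta-b\|^2=\tfrac12\sum_{k=1}^K\|A_k\theta-b_k\|^2.$$
Logarithms are binary, $\|\cdot\|$ is the Euclidean or operator norm, and $0<\epsilon\le1/8$.

**Definition 1** (Well-conditioned least squares). *The class $\mathcal C_{\rm ls}$ consists of all $(A,b)$ with $\frac14I\preceq AA^\top\preceq4I$ and $\|b\|\le1$. A protocol has accuracy $\epsilon$ if, on every instance in $\mathcal C_{\rm ls}$, its output satisfies $f(\theta)\le\epsilon$ with probability at least $2/3$.*

This is a subclass of the class $\mathcal C_{\rm op}$ of Song et al., so our lower bounds hold for that class too.

**Definition 2** (Seed patterns). *A seed pattern $\mathcal P$ is a family of nonempty subsets of $[K]$ that contains all singletons. Each $e\in\mathcal P$ has an independent infinite random string $R_e$, visible to the agents in $e$. An allocation is a probability vector $x=(x_e)_{e\in\mathcal P}$. We write*
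$$x(k):=\sum_{e\ni k}x_e,\qquad \alpha(\mathcal P):=\max_x\min_k x(k).$$

Thus $1/\alpha(\mathcal P)$ is the fractional edge cover number of $\mathcal P$. Private seeds give $\alpha=1/K$, seeds for all groups of size $r$ give $\alpha=r/K$, and a common seed gives $\alpha=1$.

## 3 Communication Complexity Lower Bounds for Randomized Algorithms

The proofs for this section are in Appendix B.

We begin with the coordinator model. The conversation between agent $k$ and the server follows a finite binary protocol tree until it reaches a leaf. Each bit from the agent depends on its data, its seeds and that conversation so far. The server sees all seeds and has its own coins. It interleaves the conversations adaptively and finally outputs $\theta$. All rules are Borel measurable.

**Definition 3** (Budgets). *A protocol has budgets $(U_k,F_k)_{k\in[K]}$ if, on every path in the tree of link $k$, the agent sends at most $U_k$ bits and receives at most $F_k$ bits. It is one-shot if every $F_k=0$.*

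**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $D\ge CN$, and consider a protocol of accuracy $\epsilon$ with seed pattern $\mathcal P$ and budgets $(U_k,F_k)$. Put*
$$m:=\min\{D,\,1+\min_kU_k\},\qquad \zeta:=\epsilon m.$$
*If $\zeta\le c/\log^8D$, then there is an allocation $x$ such that*
$$U_k\ \ge\ c\,N_k\max\{1,\,2^{-F_k}D^{1-x(k)}\}\log(1/\zeta)\qquad\text{for every }k. \tag{1}$$
*If $\epsilon\le D^{-2}$, the condition on $\zeta$ holds automatically and $\log(1/\zeta)\ge\frac12\log(1/\epsilon)$.*

The bound has a simple interpretation. A protocol must choose among about $D$ directions, and seed $R_e$ makes a fraction $x_e$ of that choice, measured in bits. Agent $k$ must describe its data along every direction that its seeds and feedback leave possible.

No single input distribution can prove this. Against a fixed distribution, a good common seed can be built into the protocol. We therefore choose the data covariance by a fixed-point argument, so that the protocol's own output is spread over $\Omega(D)$ dimensions. We then use von Neumann entropy to measure how much of this spread each seed removes.

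Next, suppose there is no server and the agents form a connected graph $\mathcal G$ with distance $d$. They have only private coins. They exchange messages with their neighbors for $T$ synchronous rounds, with message lengths fixed in advance. A designated agent $o$ then outputs $\theta$. Let $U_k$ be the number of bits sent by agent $k$.

We assume $T\ge\max_kd(k,o)$, so that every agent can reach $o$. Define
$$\mathcal B_k:=\{v:\ d(v,k)+d(k,o)\le T\},\qquad \alpha_T:=\max_x\min_{k\ne o}x(\mathcal B_k),$$
where $x$ ranges over probability distributions on $[K]$.

**Theorem 3.2.** *There are absolute constants $c',C'>0$ with the following property. If $D\ge C'N$ and $\epsilon\le D^{-2}$, then for every $T$-round decentralized protocol of accuracy $\epsilon$ there is a distribution $x$ on $[K]$ with*
$$U_k\ge c'N_kD^{1-x(\mathcal B_k)}\log(1/\epsilon)\qquad\text{for every }k\ne o.$$

## 4 Algorithms Matching the Lower Bounds

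The proofs for this section are in Appendices C and D. We use linear compression as Song et al. do, but draw the compression matrix from a short list fixed in advance.

**Lemma 4.1.** *There is $H=O(N)$ such that, for every $L\ge D$, there are matrices $B_1,\dots,B_L\in\{\pm H^{-1/2}\}^{H\times D}$ with the following property. For every $A\in\mathbb R^{N\times D}$ with $\|A\|\le2$, at least $0.9L$ indices $i$ satisfy $\|AB_i^\top B_iA^\top-AA^\top\|\le1/8$.*

---

**Algorithm 1** Linear Compression with a Distributed Index

---

1. `Initialize:` Fix an allocation $x$. Let $L=2^{\sum_e\lceil x_e\log D\rceil}$ and fix the list from Lemma 4.1.
2. `Index:` Define $i\in[L]$ by concatenating the first $\lceil x_e\log D\rceil$ bits of every $R_e$.
3. `Feedback:` The server sends agent $k$ the bits of $i$ that it lacks, stopping after $F_k$ bits.
4. `Communicate:` Agent $k$ sends $b_k$, and $A_kB_j^\top$ for every $j$ consistent with the bits of $i$ that it knows. Entries are clipped to $[-3,3]$ and rounded to $O(\log(N/\epsilon))$ bits.
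5. `Solve:` The server assembles the rounded versions $\hat M$ of $AB_i^\top$ and $\hat b$ of $b$. It returns $\theta=B_i^\top\hat M^{\dagger}\hat b$.

---

**Theorem 4.1.** *For every allocation $x$ and all feedback budgets $F_k$, Algorithm 1 has accuracy $\epsilon$ and*
$$U_k\le C_K\,N\,N_k\max\{1,\,2^{-F_k}D^{1-x(k)}\}\log(N/\epsilon),$$
*where $C_K$ depends only on $K$.*

### 4.1 Tight Bounds at High Accuracy

For fixed $N$ and $\epsilon\le D^{-2}$, Theorems 3.1 and 4.1 describe all achievable budget vectors, up to constant factors in the uploads.

**Corollary 1.** *Let $D\ge CN$ and $\epsilon\le D^{-2}$.*

*(a) If $N$ is fixed and every agent has feedback budget $F$, then the least possible $\max_kU_k$ is*
$$\Theta\big(\max\{1,\,2^{-F}D^{1-\alpha(\mathcal P)}\}\log(1/\epsilon)\big).$$

*(b) If seeds are private and $K\ge\log D$, then in every one-shot protocol at least half of the agents have $U_k=\Omega(N_kD\log(1/\epsilon))$. Uploading the rounded raw data achieves $U_k=O(N_kD\log(1/\epsilon))$. Both constants are absolute.*

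The next statement concerns the $\log D$ that remains in the bounds of Song et al. Without a common seed, it survives as an additive term with a sharp constant.

**Corollary 2.** *Fix $N$ and $\mathcal P$, and let $r=\max_{e\in\mathcal P}|e|$. As $D\to\infty$ with $D^{-o(1)}\le\epsilon\le(\log D)^{-10}$, the least possible $\sum_k(U_k+F_k)$ is*
$$(K-r+o(1))\log D.$$
*A bound on this sum that is independent of $D$ and polylogarithmic in $1/\epsilon$ is achievable if and only if $[K]\in\mathcal P$.*

### 4.2 Moderate Accuracy and Decentralized Networks

**The Case of Pairwise Seeds.** Some restriction on $\epsilon$ is necessary in Theorem 3.1, because pairwise seeds suffice to estimate the Gram matrix.

**Theorem 4.2.** *If every pair of agents lies in some $e\in\mathcal P$, then there is a one-shot protocol of accuracy $\epsilon$ with $U_k=O(KN_kN^2\epsilon^{-1}\log(N/\epsilon))$.*

**Corollary 3.** *Fix $N$ and such a pattern, and let $D\ge CN$. For every $\epsilon\le1/8$, the least possible $\max_kU_k$ of a one-shot protocol is $\min\{1/\epsilon,\,D^{1-\alpha(\mathcal P)}\}$, up to factors polylogarithmic in $D/\epsilon$.*

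**Decentralized Algorithm.** In a network, each agent draws its share of the index and floods it. Agent $k$ waits as long as the deadline allows, then routes its sketches to $o$.

**Theorem 4.3.** *Fix $\mathcal G$, $o$, $N$ and $T\ge\max_kd(k,o)$. For $D\ge C'N$ and $\epsilon\le D^{-2}$, the least possible $\max_kU_k$ of a $T$-round decentralized protocol is $\Theta(D^{1-\alpha_T}\log(1/\epsilon))$.*

On a ring of five agents, for example, two rounds cost $\Theta(\sqrt D\log(1/\epsilon))$ bits and three rounds cost $\Theta(\log(1/\epsilon))$. On a complete graph, one round costs $\Theta(D^{1-1/(K-1)}\log(1/\epsilon))$.

**Remaining Gaps.** For growing $N$, Theorems 3.1 and 4.1 differ at high accuracy by a factor $O(C_KN)$. We also do not determine the cost at moderate accuracy when some pair of agents shares no seed. Our inputs are real, as in Song et al. Remark 1 in Appendix B covers finite precision when the output norm is bounded.

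## References

- F. Afrati and J. Ullman. Optimizing joins in a map-reduce environment. *EDBT*, 2010.
- D. Alistarh and J. Korhonen. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.
- Z. Alsulaimawi. One-shot federated ridge regression: Exact recovery via sufficient statistic aggregation. arXiv:2601.08216, 2026.
- M. Bavarian, D. Gavinsky and T. Ito. On the role of shared randomness in simultaneous communication. *ICALP*, 2014.
- P. Beame, P. Koutris and D. Suciu. Communication steps for parallel query processing. *PODS*, 2013.
- C. Canonne and Nimitt. Distributed Gaussian mean testing under communication constraints: Messages, samples, and coins. arXiv:2605.29426, 2026.
- O. Fischer, R. Oshman and U. Zwick. Public vs. private randomness in simultaneous multi-party communication complexity. *SIROCCO*, 2016.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
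- D. Gavinsky, T. Ito and G. Wang. Shared randomness and quantum communication in the multi-party model. *CCC*, 2013.
- D. Gavinsky, J. Kempe, O. Regev and R. de Wolf. Bounded-error quantum state identification and exponential separations in communication complexity. *STOC*, 2006.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
- E. Lieb and M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.*, 1973.
- A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.
- I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.
- I. Newman and M. Szegedy. Public vs. private coin flips in one round communication games. *STOC*, 1996.
- M. Nielsen and I. Chuang. *Quantum Computation and Quantum Information*. Cambridge, 2000.
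- B. Song, I. Tsaknakis, C.-Y. Yau, H.-T. Wai and M. Hong. Distributed optimization for overparameterized problems: Achieving optimal dimension independent communication complexity. *NeurIPS*, 2022.
- J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
- D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.
- S. Vempala, R. Wang and D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

# A Additional Related Literature and Comparison

Gavinsky et al. [2006], Bavarian et al. [2014] and Fischer et al. [2016] study the value of shared randomness for simultaneous messages. Canonne and Nimitt [2026] study limited shared randomness in mean testing. Alsulaimawi [2026] uses a common random projection for one-shot ridge regression.

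Several of our ingredients adapt known ideas. The fixed-point map in Appendix B is a regularized form of radial isotropic position [Tyler, 1987; Forster, 2002]. In our setting the distribution being normalized itself changes with the normalization. The use of strong subadditivity in Lemma B.1 follows the random access code argument of Nayak [1999], in the form given by Gavinsky et al. [2006]. We apply it to the direction of the classical output $\theta$.

Lemma 4.1 is in the spirit of Newman [1991]. Splitting an index into shares and covering all its completions follows the HyperCube join algorithm [Afrati and Ullman, 2010; Beame et al., 2013] and the collision protocols of Bavarian et al.

We use two standard facts [Vershynin, 2018]. The unit ball of an $n$-dimensional normed space has a $1/4$-net of size at most $9^n$. By Bernstein's inequality, an average of $n$ independent centered variables with bounded subexponential norms exceeds a fixed positive constant in absolute value with probability at most $2e^{-\Omega(n)}$.

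# B Proofs of the Lower Bounds

## B.1 Useful Lemmas

A density matrix is a positive semidefinite matrix $\rho$ of trace one. Its von Neumann entropy $\mathsf S(\rho)$ is the Shannon entropy $\mathsf H$ of its eigenvalues. We use the following facts [Nielsen and Chuang, 2000, Chapter 11].

- **(E1)** In dimension $D$, $\log(1/\|\rho\|)\le\mathsf S(\rho)\le\log D$.
- **(E2)** For a probability vector $p$, $\sum_jp_j\mathsf S(\rho_j)\le\mathsf S(\sum_jp_j\rho_j)\le\sum_jp_j\mathsf S(\rho_j)+\mathsf H(p)$. The second inequality is an equality if the $\rho_j$ have orthogonal supports.
- **(E3)** For a density matrix on a tensor product, the entropy of its marginal on a set of factors is a submodular function of that set [Lieb and Ruskai, 1973].

Let $\mathcal E$ be an event with $\mathbb P(\mathcal E)\ge1/2$, let $Q=\mathbb P(\cdot\mid\mathcal E)$, and let $u\in\mathbb R^D$ be a random unit vector defined on $\mathcal E$. For a random variable $Y$, put
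$$h(Y):=\mathbb E_Q\,\mathsf S\big(\mathbb E_Q[uu^\top\mid Y]\big),\qquad h_0:=\mathsf S\big(\mathbb E_Q[uu^\top]\big).$$
By (E2), conditioning on more variables cannot increase $h$. Suppose $Y$ takes at most $2^F$ values for each value of $\xi$. Then (E2) also gives
$$h(\xi)\le h(\xi,Y)+F\le h(Y)+F. \tag{2}$$

**Lemma B.1.** *Let $\xi_1,\dots,\xi_s$ be independent under $\mathbb P$, with values in standard Borel spaces. There is a probability vector $x$ on $[s]$ such that, for all $I\subseteq[s]$,*
$$h_0-h(\xi_I)\le(1+\log D)\sum_{i\in I}x_i.$$

*Proof.* Suppose first that each $\xi_i$ takes finitely many values. We do not assume that they determine $u$. Let $Q_I$ and $\mathbb P_I$ be the laws of $\xi_I$ under the two measures, and set
$$\phi(I):=h_0-h(\xi_I)+\mathrm{KL}(Q_I\|\mathbb P_I).$$
Then $\phi(\emptyset)=0$, and $\phi$ is nondecreasing. Since $Q\le2\mathbb P$, we have $\phi([s])\le\log D+1$. Independence under $\mathbb P$ gives
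$$\phi(I)=h_0-\big[\mathsf H(Q_I)+h(\xi_I)\big]+\sum_{i\in I}\mathbb E_Q\log\frac1{\mathbb P_{\{i\}}(\xi_i)}.$$

Let $\mathbf e_j$ denote standard basis vectors, and consider the density matrix
$$\mathbb E_Q\big[\mathbf e_{\xi_1}\mathbf e_{\xi_1}^\top\otimes\cdots\otimes\mathbf e_{\xi_s}\mathbf e_{\xi_s}^\top\otimes uu^\top\big].$$
By the equality case of (E2), $\mathsf H(Q_I)+h(\xi_I)$ is the entropy of its marginal on the factors in $I$ together with the last factor. By (E3), $\phi$ is therefore supermodular.

Put $\delta_i=\phi([i])-\phi([i-1])\ge0$. Then
$$h_0-h(\xi_I)\le\phi(I)=\sum_{i\in I}\big[\phi(I\cap[i])-\phi(I\cap[i-1])\big]\le\sum_{i\in I}\delta_i.$$
As $\sum_i\delta_i\le1+\log D$, there is a probability vector with $x_i\ge\delta_i/(1+\log D)$ for all $i$.

In general, quantize each $\xi_i$ by increasing finite partitions that generate its $\sigma$-algebra. Each $h(\xi_I)$ is the limit of its quantized versions, by martingale convergence and the continuity and boundedness of $\mathsf S$. Take a convergent subsequence of the vectors $x$. $\square$

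The second lemma says that a short message can predict a Gaussian matrix accurately only near a subspace of small dimension.

**Lemma B.2.** *Let $G\in\mathbb R^{n\times D}$ have independent $\mathcal N(0,1)$ entries, and let $\mathbb P(G\in\mathcal X)=2^{-\ell}>0$. Let $0<\eta\le2^{-8}$ and $\Lambda=\frac n4\log(1/\eta)$. For every integer $p\ge1$ there is a subspace $V$ of dimension less than $p$ such that*
$$\mathbb P\big(\|Gv-y\|\le\eta\ \big|\ G\in\mathcal X\big)\le\frac{\ell}{p\Lambda}+\eta^{1/4} \tag{3}$$
*for all $y\in\mathbb R^n$ and all unit vectors $v$ with $\operatorname{dist}(v,V)>\sqrt\eta$.*

*Proof.* Suppose not. Then we can successively choose pairs $(v_1,y_1),\dots,(v_p,y_p)$ violating (3), with each $v_i$ at distance more than $\sqrt\eta$ from the span of its predecessors. Let $X$ count the indices with $\|Gv_i-y_i\|\le\eta$.

Work first under the unconditioned Gaussian law. Given $Gv_1,\dots,Gv_{i-1}$, the coordinates of $Gv_i$ are independent Gaussians with variance greater than $\eta$. So index $i$ is counted with conditional probability at most
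$$\big(2\eta/\sqrt{2\pi\eta}\big)^n\le\eta^{n/2}=2^{-2\Lambda}.$$
Hence $\mathbb E\,2^{\Lambda X}\le(1+2^{-\Lambda})^p$. By Jensen's inequality,
$$\Lambda\,\mathbb E[X\mid G\in\mathcal X]\le\log\mathbb E[2^{\Lambda X}\mid G\in\mathcal X]\le\ell+2p\,2^{-\Lambda}.$$
Since $\Lambda\ge2$ and $2^{-\Lambda}\le\eta^{1/4}$, the average of the $p$ conditional probabilities satisfies (3). This is a contradiction. $\square$

## B.2 Proof of Theorem 3.1

Step 1 constructs the input distribution. Step 2 shows that the output direction has entropy $\log D-O(1)$. Step 3 shows that its entropy given an agent's view is bounded in terms of that agent's upload. Step 4 compares the two. Throughout, $c$ is sufficiently small and $C$ is sufficiently large.

**Step 1: The hard distribution.** For fixed seeds and server coins, the protocol has finitely many possible outputs. Choose $\Gamma<\infty$ so that, with probability at least $0.99$, all of them have norm at most $\Gamma$. Replace any longer output by zero. The protocol now succeeds with probability at least $0.65$ on every instance in $\mathcal C_{\rm ls}$.

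Let $k_0$ minimize $U_k$. Give its first sample label $1$, and give all other samples label $0$. For $\Sigma\succ0$, draw
$$A=G\Sigma^{1/2}/\sqrt D,$$
where $G\in\mathbb R^{N\times D}$ is standard Gaussian with blocks $G_k$. Write $\mathbb E_\Sigma$ for expectation over this input and all coins. Put
$$z=\Sigma^{1/2}\theta/\sqrt D,\qquad \sigma^2=\frac1{400m},$$
so that $A\theta=Gz$. Define
$$\Phi(\Sigma):=\left(I+\frac D{10}\,\mathbb E_\Sigma\frac{\theta\theta^\top}{\max\{\theta^\top\Sigma\theta,\ D\sigma^2\}}\right)^{-1}.$$

With $\mu=(1+\Gamma^2/(10\sigma^2))^{-1}$, the map $\Phi$ sends the compact convex set $\{\mu I\preceq\Sigma\preceq I\}$ into itself. On this set the law of $A$ is continuous in total variation, by Scheffé's lemma. The same is therefore true of the law of $\theta$. The integrand is bounded and uniformly continuous for $\|\theta\|\le\Gamma$, so $\Phi$ is continuous.

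Brouwer's theorem gives a fixed point $\Sigma$, which we use from now on. Multiplying $\Sigma^{-1}=\Phi(\Sigma)^{-1}$ by $\Sigma^{1/2}$ on both sides gives
$$I=\Sigma+\frac D{10}\,\mathbb E\frac{zz^\top}{\max\{\|z\|^2,\sigma^2\}}. \tag{4}$$
Taking traces shows $\operatorname{tr}\Sigma\ge0.9D$.

For a fixed $v$ with $\|v\|\le1$, Bernstein's inequality puts $v^\top AA^\top v$ within $1/4$ of its mean, except with probability $2e^{-\Omega(D)}$. A union bound over a $1/4$-net gives $\|AA^\top-(\operatorname{tr}\Sigma/D)I\|\le1/2$ with probability at least $0.99$. On that event,
$$0.4I\preceq AA^\top\preceq1.5I, \tag{5}$$
and the instance lies in $\mathcal C_{\rm ls}$.

**Step 2: The output direction is spread out.** Let $Y_k$ be the view of agent $k$, consisting of its seeds and the transcript of its link. Let $\omega_k$ consist of all coins and all $G_j$ with $j\ne k$. For a view $y$, let $\mathcal X(y)$ be the set of values of $G_k$ for which the agent would send the bits recorded in $y$. The protocol has the following rectangle property.

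> **(V)** For fixed $\omega_k$, at most $2^{U_k}$ views are possible. A possible view $y$ occurs exactly when $G_k\in\mathcal X(y)$. The pair $(\omega_k,Y_k)$ determines $\theta$.

Define
$$\mathcal E:=\{f(\theta)\le\epsilon,\ \|z\|\ge\sigma\}.$$
Let $g$ be the row of $G$ with label $1$. If $f(\theta)\le\epsilon\le1/8$, then $\langle g,z\rangle\ge1/2$. If also $\|z\|<\sigma$, then $\langle g,z/\|z\|\rangle>10\sqrt m$. This last event has probability at most $0.01$:

- If $m=D$, apply Markov's inequality to $\|g\|^2$.
- If $m=1+U_{k_0}$, fix $\omega_{k_0}$ and take a union bound over the possible outputs. By (V), the probability is at most $2^{m-1}e^{-50m}$.

Thus $\mathbb P(\mathcal E)\ge0.99\cdot0.65-0.01>1/2$. Use this event and $u=z/\|z\|$ in the notation of Section B.1. Equation (4) gives $\mathbb E_Q[uu^\top]\preceq(20/D)I$, so by (E1),
$$h_0\ge\log D-5. \tag{6}$$

On $\mathcal E$ we also have, for every $k$,
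$$\big\|G_ku-b_k/\|z\|\big\|\le\sqrt{2\epsilon}/\sigma=\sqrt{800\zeta}=:\eta. \tag{7}$$
Set $\Lambda_k=\frac{N_k}4\log(1/\eta)$. For small enough $c$, the hypothesis on $\zeta$ ensures
$$\eta\le2^{-8},\qquad 3\eta^{1/4}\le\frac1{2\log D},\qquad \Lambda_k\ge\frac{N_k}{16}\log(1/\zeta). \tag{8}$$

**Step 3: Each view confines the output direction.** We show that
$$U_k\ge\Lambda_k/4,\qquad h(Y_k)\le\log(U_k/\Lambda_k)+8. \tag{9}$$

Let $2^{-\ell(y)}$ be the Gaussian measure of $\mathcal X(y)$. By (V), given $(\omega_k,Y_k)$, the matrix $G_k$ is Gaussian conditioned on $\mathcal X(Y_k)$, and $z$ is fixed. Moreover,
$$\mathbb E\,\ell(Y_k)=\mathsf H(Y_k\mid\omega_k)\le U_k.$$

Fix $p\ge1$ and a view $y$, and take the subspace $V$ that Lemma B.2 gives for $\mathcal X(y)$. Condition on $\omega_k$, apply (3) and (7), and average over $\omega_k$. This gives
$$\mathbb P\big(\mathcal E,\ \operatorname{dist}(u,V)>\sqrt\eta\ \big|\ Y_k=y\big)\le\frac{\ell(y)}{p\Lambda_k}+\eta^{1/4}.$$
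Let $\lambda_1(y)\ge\dots\ge\lambda_D(y)$ be the eigenvalues of $\mathbb E_Q[uu^\top\mid Y_k=y]$. Since $\dim V<p$, Ky Fan's principle gives, for $Q$-almost every $y$,
$$\sum_{i\ge p}\lambda_i(y)\le\mathbb E_Q[\operatorname{dist}(u,V)^2\mid Y_k=y]\le\eta+\frac{\ell(y)/(p\Lambda_k)+\eta^{1/4}}{\mathbb P(\mathcal E\mid Y_k=y)}.$$
The two outer expressions do not involve $V$, so no measurable choice of $V$ is needed.

Let $J$ be a random index with $\Pr(J=i)=\mathbb E_Q\lambda_i(Y_k)$. The law of $Y_k$ under $Q$ has density at most $2\,\mathbb P(\mathcal E\mid Y_k=y)$ with respect to its law under $\mathbb P$. Averaging the last inequality and using (8),
$$\Pr(J\ge p)\le\frac{2U_k}{p\Lambda_k}+\frac1{2\log D}. \tag{10}$$
Taking $p=1$ shows that $q:=4U_k/\Lambda_k\ge1$. This is the first part of (9).

Concavity of Shannon entropy gives $h(Y_k)\le\mathsf H(J)$. The weights $w_i=q/((q+i-1)(q+i))$ sum to at most one, so
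$$\mathsf H(J)\le\mathbb E\log(1/w_J)\le\log q+2+2\,\mathbb E\max\{0,\log(J/q)\}.$$
The last expectation is zero if $q\ge D$. Otherwise, (10) bounds it by
$$(\log e)\int_q^D\Big(\frac qt+\frac1{2\log D}\Big)\frac{dt}t\le\log e+\frac12<2.$$
Hence $h(Y_k)\le\log q+6$, which completes the proof of (9).

**Step 4: Allocating the entropy.** Apply Lemma B.1 with one source for each $e\in\mathcal P$ and one for the server's coins. The source for $\{k\}$ is the pair $(R_{\{k\}},G_k)$, and the source for any other $e$ is $R_e$. These sources are independent.

Let $I_k=\{e:k\in e\}$. Given $\xi_{I_k}$, the view $Y_k$ is determined by the bits received, so it takes at most $2^{F_k}$ values. Combining (6), Lemma B.1, (2) and (9),
$$\log D-5-(1+\log D)\,x(k)\le h(\xi_{I_k})\le F_k+\log(U_k/\Lambda_k)+8.$$
Therefore
$$U_k\ge2^{-14}\Lambda_k\,2^{-F_k}D^{1-x(k)}.$$
Move the weight on the server's coins to any member of $\mathcal P$. This makes $x$ an allocation and preserves the inequalities. Together with (8) and $U_k\ge\Lambda_k/4$, this proves (1).

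Finally, if $\epsilon\le D^{-2}$, then $\zeta\le\epsilon D\le\sqrt\epsilon\le1/D$. This is at most $c/\log^8D$ when $C$ is large enough. $\square$

**Remark 1** (Finite precision). The proof uses correctness only on instances satisfying (5). Suppose a protocol always outputs $\|\theta\|\le\Gamma$, with $\Gamma\ge1$, and is required to work only on data in a dyadic grid of spacing at most $\sqrt\epsilon/(10\Gamma\sqrt{ND})$. Rounding a matrix that satisfies (5) to this grid keeps the instance in $\mathcal C_{\rm ls}$ and changes $A\theta$ by at most $\sqrt\epsilon/10$. So Theorem 3.1 applies to such a protocol with $2\epsilon$ in place of $\epsilon$.

## B.3 Proof of Theorem 3.2

Give agent $o$ the fixed data $A_o=[\,0\ \ I_{N_o}]$ and $b_o=0$. Support all other data on the first $D'=D-N_o\ge D/2$ coordinates, and keep only those coordinates of the output. For fixed coins there are again finitely many possible outputs. We repeat Section B.2 for the agents $k\ne o$, in dimension $D'$ and with $m=D'$.

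Put $t_k=T-d(k,o)+1$. A message sent by $k$ after round $t_k$ cannot affect the output. Let $Y_k$ consist of the agent's coins, the messages it sends through round $t_k$, and the messages it receives before round $t_k$.

Given $\omega_k$, those sent messages determine both $Y_k$ and the output. Whether a value of $G_k$ is consistent with them depends only on $Y_k$. Thus (V) holds, and Steps 1–3 apply unchanged.

In Step 4, use one source per vertex, consisting of its coins and its data. The view $Y_k$ is a function of the sources within distance $t_k-1$ of $k$, which are those in $\mathcal B_k$. So (2) holds with $F=0$, and
$$U_k\ge2^{-14}\Lambda_k\,(D')^{1-x(\mathcal B_k)}.$$
The theorem follows from $D'\ge D/2$ and $\Lambda_k\ge\frac{N_k}{32}\log(1/\epsilon)$. $\square$

# C Proofs of the Upper Bounds

## C.1 Proof of Lemma 4.1

Draw all signs independently and uniformly. For $X,Y\in\mathbb R^{N\times D}$, define
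$$\Psi(X,Y)=\frac1L\sum_{i=1}^L\|X(B_i^\top B_i-I)Y^\top\|.$$
This is a seminorm in each argument. Its supremum over $\|X\|,\|Y\|\le1$ is therefore at most twice its maximum over a $1/4$-net of that ball. Bounding each operator norm by a $1/4$-net of the unit ball of $\mathbb R^N$ costs another factor of two. Hence
$$\sup\Psi\le4\max\frac1L\sum_{i=1}^Lv_i^\top X(B_i^\top B_i-I)Y^\top w_i,$$
where the maximum is over at most $9^{2ND+2NL}\le9^{4NL}$ choices of net points $X,Y,v_i,w_i$.

For each choice, the expression is an average of $LH$ independent centered variables, one per row of the $B_i$. Each is a centered product of two subgaussian variables with bounded norms. By Bernstein's inequality, the average exceeds $1/1600$ with probability at most $2e^{-\Omega(LH)}$.

If $H$ is a large enough constant multiple of $N$, a union bound gives a list with $\sup\Psi\le1/400$. Then $\Psi(A,A)\le1/100$ whenever $\|A\|\le2$. By Markov's inequality, at most $0.08L$ of the terms exceed $1/8$. $\square$

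## C.2 Proof of Theorem 4.1

The index $i$ is uniform on $[L]$, and $L\ge D$. With probability at least $0.9$, the matrix $M=AB_i^\top$ has all $N$ singular values in $[1/3,3]$. In that case clipping does not affect it.

With $O(\log(N/\epsilon))$ bits per entry, we can ensure that $\|\hat M-M\|$ and $\|\hat b-b\|$ are at most $\sqrt\epsilon/12$. Then $\hat M$ has full row rank and smallest singular value at least $1/4$. So $y=\hat M^\dagger\hat b$ satisfies $\hat My=\hat b$ and $\|y\|\le5$, and
$$\|A\theta-b\|\le\|M-\hat M\|\,\|y\|+\|\hat b-b\|\le\sqrt\epsilon/2.$$

Before feedback, agent $k$ lacks at most $(1-x(k))\log D+|\mathcal P|$ bits of $i$. It therefore sends at most $2^{|\mathcal P|}\max\{1,2^{-F_k}D^{1-x(k)}\}$ matrices, each with $N_kH$ entries. $\square$

## C.3 Proof of Theorem 4.2

Use independent uniform matrices in $\{\pm H^{-1/2}\}^{H\times D}$. There is a matrix $B_k$ known to agent $k$, and for each $j\le k$ a matrix $B_{jk}=B_{kj}$ known to agents $j$ and $k$. Agent $k$ sends $b_k$, $A_kB_k^\top$ and all the $A_kB_{jk}^\top$. The server forms the block matrices
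$$\tilde A=\big(A_kB_k^\top B_k\big)_k,\qquad M=\big(A_jB_{jk}^\top B_{jk}A_k^\top\big)_{j,k}.$$

For rows $a,a'$ of $A$ and any of these matrices $B$,
$$\mathbb E\big(a^\top(B^\top B-I)a'\big)^2\le2\|a\|^2\|a'\|^2/H\le32/H.$$
Take $H$ to be a large constant multiple of $N^2/\epsilon$. By Markov's inequality, with probability at least $0.9$, both $M$ and $A\tilde A^\top$ are within $\sqrt\epsilon/64$ of $AA^\top$.

There are at most $2K^2$ matrices $B$, and $\mathbb E\|AB^\top\|_F^2\le4N$. So with probability at least $0.9$, every $\|AB^\top\|_F$ is at most $10K\sqrt N$. Each block of $M$ and of $A\tilde A^\top$ is a product of a submatrix of some $AB^\top$ with the transpose of another. Hence clipping at $10K\sqrt N$ and rounding to $O(\log(N/\epsilon))$ bits per entry changes $M$, $A\tilde A^\top$ and $b$ by at most $\sqrt\epsilon/64$ each.

Using the rounded quantities, the server returns $\theta=\tilde A^\top M^{-1}\hat b$. With probability at least $0.8$, we have $\|M^{-1}\hat b\|\le6$ and
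$$\|A\theta-b\|\le6\|A\tilde A^\top-M\|+\|\hat b-b\|\le\tfrac6{16}\sqrt\epsilon+\tfrac1{64}\sqrt\epsilon<\sqrt\epsilon.$$
Agent $k$ sends $O(KN_kH)$ entries. $\square$

## C.4 Proof of Theorem 4.3

The lower bound follows from Theorem 3.2, because every $x$ has $x(\mathcal B_k)\le\alpha_T$ for some $k\ne o$.

For the upper bound, take $x$ attaining $\alpha_T$. Each vertex $v$ draws $\lceil x_v\log D\rceil$ bits of the index and floods them. After $T-d(k,o)$ rounds, agent $k\ne o$ knows the bits drawn in $\mathcal B_k$. It then sends its labels and its $O(D^{1-\alpha_T})$ consistent sketches along a shortest path to $o$.

By round $T$, agent $o$ has these messages and the whole index. It adds its own sketch and solves as in Algorithm 1. Relaying costs a factor of at most $K$, and flooding costs $O(\log D)=O(\log(1/\epsilon))$ bits. $\square$

# D Proofs of the Corollaries

*Proof of Corollary 1.* Every allocation has $x(k)\le\alpha(\mathcal P)$ for some $k$, and an optimal allocation has $x(k)\ge\alpha(\mathcal P)$ for all $k$. Theorems 3.1 and 4.1 then give (a).

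For (b), private seeds give $\sum_kx(k)=1$. So at least half of the agents have $x(k)\le2/K$, and for these agents $D^{1-x(k)}\ge D/4$. For the upper bound, apply the rounding argument of Section C.2 to $M=A$. It uses $O(\log(D/\epsilon))=O(\log(1/\epsilon))$ bits per entry. $\square$

*Proof of Corollary 2.* For the lower bound, we may assume $\sum_k(U_k+F_k)\le K\log D$. Then $\zeta=O((\log D)^{-9})$, so Theorem 3.1 applies for large $D$. It gives
$$F_k\ge(1-x(k))\log D-O(\log\log D).$$
Sum over $k$ and use $\sum_kx(k)=\sum_e|e|x_e\le r$.

For the upper bound, put all the weight on a set $e$ of size $r$, and send the $\lceil\log D\rceil$ index bits to the agents outside $e$. The uploads total $O(\log(1/\epsilon))=o(\log D)$ bits.

If $r=K$, this protocol costs $O(\log(1/\epsilon))$ for every $D$ and $\epsilon$. If $r<K$, take $\epsilon=(\log D)^{-10}$. The cost is then $\Omega(\log D)$, which exceeds every fixed power of $\log(1/\epsilon)$ for large $D$. $\square$

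*Proof of Corollary 3.* The upper bound is the better of Theorems 4.1 and 4.2. For the lower bound, Theorem 3.1 shows that either $\max_kU_k\ge cD^{1-\alpha(\mathcal P)}$ or $1+\min_kU_k>c/(\epsilon\log^8D)$. Also $\max_kU_k\ge1$, because no output is accurate for both $b$ and $-b$ when $\|b\|=1$. In the second case, therefore, $\max_kU_k\ge c/(2\epsilon\log^8D)$. $\square$
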